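# The AMP Markov Property for Chain Graphs with an Infinite Past

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite chain graphs, Andersson, Madigan, and Perlman showed that the block-recursive and global versions of their alternative Markov property (AMP) are equivalent, with no assumption on the distribution. This paper extends that theorem to countable chain graphs and infinite conditioning sets, again with no such assumption. A conditional independence is shown to follow from the block-recursive property if and only if it is a separation and at most one of the two separated sets is *remote*, a purely graphical condition. This holds provided that certain vertices of the conditioning set, called *hinges*, occupy only finitely many chain components. The proviso is automatic for all acyclic digraphs, all chain graphs with complete components, and all finite conditioning sets. Without it, one necessary and one sufficient condition are obtained. The proviso cannot be dropped: the global property can fail even when every vertex has at most twelve ancestors.

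## 1 INTRODUCTION

A graphical Markov model is usually specified by conditional independences that describe how the data are generated, and further independences are then read from the graph by separation. For finite acyclic digraphs (ADGs) this is justified by Lauritzen *et al* (1990). For finite chain graphs under the AMP interpretation it is justified by Andersson, Madigan, and Perlman (1996, Theorem 4.1; 2001, Theorem 2), who proved that the block-recursive and global Markov properties are equivalent for all distributions. Levitz, Perlman, and Madigan (2001) proved that no other independences follow.

Processes in time or space require infinite graphs. Dahlhaus and Eichler (2003) used the AMP interpretation for chain graphs of stationary time series. Hochsprung, Runge, and Gerhardus (2024) established a global Markov property for the infinite graphs of stochastic difference equations, and Montague and Rajaratnam (2018) did so for infinite undirected graphs (UDGs). These results rest on assumptions about the distribution. For random fields, the failure of global Markov properties in the absence of such assumptions is classical; see the survey of van Enter, Le Ny, and Paccaut (2020). Here we leave the distribution unrestricted, as in the finite theorem, and ask which separations remain valid.

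To see what can go wrong, consider the ADG with arrows

$$r_{j+1}\to r_j,\qquad a_j\to r_{2j}\leftarrow a_{j+1},\qquad b_j\to r_{2j+1}\leftarrow b_{j+1}\qquad(j\ge0). \tag{1}$$

Identify vertices with their variables. Let the $a_j,b_j$ be independent fair bits and put, modulo 2,

$$r_{2j}=a_j+b_j,\qquad r_{2j+1}=a_{j+1}+b_j .$$

Each $r_j$ is a function of its parents, and each $a_j$ or $b_j$ is independent of its nondescendants. So the local Markov property holds. The set $S=\{r_0,r_1,\dots\}$ d-separates $a_0$ from $b_0$. Yet $a_0$ is independent of $S$, because flipping all the $a_j$ and $b_j$ leaves $S$ unchanged, while $b_0=a_0+r_0$. Thus $a_0\perp\!\!\!\perp b_0\mid S$ is false. The two sides are coupled in the infinite past, although neither contains an infinite directed path.

Section 2 introduces the terminology that describes such couplings, and Section 3 defines the Markov properties. The separation criterion is Theorem 4.1. It contains the finite equivalence theorem and its completeness as special cases. Theorem 4.2 exhibits a second kind of failure, which needs no infinite ancestry and cannot occur in an ADG. Section 5 states what remains open. The proofs are in the Appendix.

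## 2 GRAPH-THEORETIC TERMINOLOGY

Throughout, $G$ is a chain graph on a finite or countably infinite set $V$: it has lines $u-v$ and arrows $u\to v$, and no semi-directed cycle. Paths are finite. Chain components and parent sets may be infinite. For $L\subseteq V$:

- $\mathrm{pa}(L)$ is the union of the parent sets of the vertices of $L$;
- $\mathrm{An}(L)$ is the set of *ancestors* of $L$, that is, $L$ and all vertices with a directed path to $L$;
- $\mathrm{At}(L)$ is the set of vertices *anterior* to $L$, defined likewise with paths that may also use lines;
- $\mathrm{Co}(L)$ is the union of the chain components that meet $L$.

A set $L$ is *ancestral* if $\mathrm{An}(L)=L$. A vertex $u$ is a *proper ancestor* of $v$ if $u\in\mathrm{An}(v)\setminus\{v\}$, and is *strictly anterior* to $v$ if $u\in \mathrm{At}(v)\setminus\mathrm{Co}(v)$. A *ray* is an infinite sequence $r_0\leftarrow r_1\leftarrow\cdots$.

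The chain components are the vertices of an ADG $\mathcal D$. For a component $\tau$, let $\mathrm{pa}_{\mathcal D}(\tau)$ and $\mathrm{nd}(\tau)$ be the unions of its parents and of its nondescendants in $\mathcal D$. Note that $\mathrm{At}(\mathrm{nd}(\tau))=\mathrm{nd}(\tau)$.

Let $U=\mathrm{An}(L)$. Put $f_U(x)=\{x\}\cup\mathrm{pa}(x)$ for $x\in U$, and $f_U(x)=\{x\}$ otherwise. The *augmented graph* $G[L]^{\mathrm a}$ is the UDG on $\mathrm{Co}(U)$ in which distinct $u,v$ are adjacent iff $u\in f_U(x)$ and $v\in f_U(y)$ for some $x,y\in\mathrm{Co}(U)$ that are equal or joined by a line. This restates the construction by flags and double flags in Andersson *et al* (1996).

Now fix pairwise disjoint sets $A,B,S$, with $A,B\neq\emptyset$, and put

$$W:=\mathrm{An}(A\cup B\cup S).$$

The triple $(A,B,S)$ is a *separation* if $S$ separates $A$ and $B$ in $G[W]^{\mathrm a}$. The remaining definitions depend on this triple.

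A vertex $v$ is *closed* if $\{v\}\cup\mathrm{pa}(v)\subseteq S$, and *open* otherwise. Let $H[L]$ be the UDG on the set of all open vertices whose edges are

- the lines of $G$ with two open ends, and
- the arrows $p\to x$ with $p\notin S$ and $x\in\mathrm{An}(L)$, with their directions ignored.

This graph grows with $\mathrm{An}(L)$. Let $A^*$ and $B^*$ be the unions of the connected components of $H[W]$ that meet $A$ and $B$, respectively. The following is a form of the known pathwise criteria (Levitz *et al* (2001), Peña (2015)).

**Lemma 2.1.** $(A,B,S)$ is a separation iff $A^*\cap B^*=\emptyset$.

A *hinge* is a closed vertex that lies on some chordless undirected path and has a parent that is a parent of neither end of that path. The simplest example is $m$ in the graph $a-m-b$, $u\to m$, with $S=\{m,u\}$.

Let $\mathrm{An}^*(L)$ be the set of vertices reached from $L$ by finitely many steps, each going to a parent or to a hinge in the current chain component. Then $\mathrm{An}(L)\subseteq\mathrm{An}^*(L)\subseteq\mathrm{At}(L)$, and $\mathrm{An}^*(W)=W$. Call $U$ *saturated* if $\mathrm{An}^*(U)=U$.

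Let $L_0,L_1,\dots$ be nonempty finite subsets of $W$. They form a *funnel* if each vertex of $L_{j+1}$ is a proper ancestor of some vertex of $L_j$. They form a *weak funnel* if $L_{j+1}\subseteq\mathrm{An}^*(L_j)$ and each vertex of $L_{j+1}$ is strictly anterior to some vertex of $L_j$. Every funnel is a weak funnel.

## 3 THE AMP MARKOV PROPERTIES

Let $P$ be the law of $(X_v\mid v\in V)$ on a product $\mathbf X$ of standard Borel spaces. Write $A\perp\!\!\!\perp B\mid S$ when $X_A$ and $X_B$ are conditionally independent given $X_S$. We use symmetry and the rule (Dawid (1980))

$$A\perp\!\!\!\perp B\cup C\mid D\iff A\perp\!\!\!\perp B\mid C\cup D\ \text{ and }\ A\perp\!\!\!\perp C\mid D. \tag{2}$$

We also use continuity under increasing unions:

$$A_n\uparrow A,\quad B_n\uparrow B,\quad S_n\uparrow S,\quad A_n\perp\!\!\!\perp B_n\mid S_n\ \ \forall n\quad\Longrightarrow\quad A\perp\!\!\!\perp B\mid S. \tag{3}$$

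To obtain (3), apply martingale convergence to the identity $\mathrm E[g\mid X_{B_n\cup S_n}]=\mathrm E[g\mid X_{S_n}]$, where $g$ is a bounded function of $X_{A_m}$ and $n\ge m$.

The next two definitions are those of Andersson *et al* (1996), with $V$ allowed to be infinite.

**Definition 3.1.** (The AMP block-recursive Markov property.) $P\in\mathcal P'_{\rm AMP}(G;\mathbf X)$ if, for every chain component $\tau$:

(a) $\tau\perp\!\!\!\perp \mathrm{nd}(\tau)\setminus\mathrm{pa}_{\mathcal D}(\tau)\mid\mathrm{pa}_{\mathcal D}(\tau)$;

(b\*) $\sigma\perp\!\!\!\perp \mathrm{pa}_{\mathcal D}(\tau)\setminus\mathrm{pa}(\sigma)\mid\mathrm{pa}(\sigma)$ for all $\sigma\subseteq\tau$;

(c) $\alpha\perp\!\!\!\perp\beta\mid\gamma\cup\mathrm{pa}_{\mathcal D}(\tau)$ whenever $\gamma$ separates $\alpha$ and $\beta$ in the induced UDG $G_\tau$.

**Definition 3.2.** (The AMP global Markov property.) $P\in\mathcal P_{\rm AMP}(G;\mathbf X)$ if $A\perp\!\!\!\perp B\mid S$ for every separation $(A,B,S)$.

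Each statement in Definition 3.1 is a separation. Indeed, in each case no arrow of $H[W]$ meets $\tau$, and in (c) the vertices of $\gamma$ are closed. Hence $\mathcal P_{\rm AMP}\subseteq\mathcal P'_{\rm AMP}$ always. The theorem of Andersson *et al* asserts equality when $V$ is finite.

**Definition 3.3.** (Validity.) The triple $(A,B,S)$ is *valid* if $A\perp\!\!\!\perp B\mid S$ for every $\mathbf X$ and every $P\in\mathcal P'_{\rm AMP}(G;\mathbf X)$.

## 4 A SEPARATION CRITERION FOR COUNTABLE CHAIN GRAPHS

In example (1), the $a_j$ remain linked to one another when attention is confined to the ancestors of ever earlier vertices of the ray. The next definition isolates this feature.

**Definition 4.1.** (Remote sets.) The set $A$ is *remote* in $(A,B,S)$ if there are a funnel $(L_j)$ and vertices

$$k_j\in A^*\cap\mathrm{At}(L_j),\qquad j\ge0,$$

such that $k_j$ and $k_{j+1}$ lie in the same connected component of $H[L_j]$ for every $j$. It is *weakly remote* if this holds with a weak funnel and with $H[\mathrm{An}^*(L_j)]$ in place of $H[L_j]$. The same definitions apply to $B$.

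**Theorem 4.1.** Let $G$ be a countable chain graph, and let $A,B,S$ be finite or infinite.

(i) If $(A,B,S)$ is not a separation, or if $A$ and $B$ are both remote, then $(A,B,S)$ is not valid.

(ii) If $(A,B,S)$ is a separation and at most one of $A,B$ is weakly remote, then $(A,B,S)$ is valid.

(iii) Suppose that only finitely many chain components contain a hinge. Then weakly remote sets are remote, and therefore

$$(A,B,S)\text{ is valid}\iff\text{it is a separation and at most one of }A,B\text{ is remote}.$$

The hypothesis of (iii) holds whenever $S$ is finite. It holds for *all* triples if $G$ is an ADG, if its chain components are complete, or if it has no flags other than immoralities. In the last case all vertices of a component have the same parents, so there are no hinges. For these graphs, $\mathcal P_{\rm AMP}(G;\mathbf X)=\mathcal P'_{\rm AMP}(G;\mathbf X)$ for all $\mathbf X$ exactly when no separation has two remote sides.

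In (1), take $L_j=\{r_{2j}\}$ and $k_j=a_j$ or $k_j=b_j$. This shows that $\{a_0\}$ and $\{b_0\}$ are both remote.

**Remark 4.1.** Anterior vertices, and not merely ancestors, are needed in Definition 4.1. Let $G$ consist of $w\to x-y$, a ray $(r_j)$, and the arrows $y\to r_j$ for all $j$. Then $(\{w\},\{r_0\},\emptyset)$ is a separation, and $w$ is an ancestor of no $r_j$. But the block-recursive property holds when $w$ and all the $r_j$ equal one fair bit and $x,y$ are constant.

**Corollary 4.1.** If $\mathcal D$ contains no ray, then $\mathcal P_{\rm AMP}(G;\mathbf X)=\mathcal P'_{\rm AMP}(G;\mathbf X)$, and the valid triples are exactly the separations.

This includes all finite chain graphs. For finite $S$, funnels reduce to rays.

**Corollary 4.2.** (i) If $S$ is finite, then $A$ is remote iff $W$ contains a ray $R$ such that either $R\subseteq A^*$ or some vertex of $A^*$ is anterior to every vertex of $R$.

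(ii) Suppose that no vertex is anterior to every vertex of a ray, as is the case for graphs indexed by integer time. Then all separations with finite $S$ are valid iff any two vertices that begin rays have ancestors in a common chain component.

The graph (1) satisfies the condition in (ii). So its failure is invisible to finite conditioning sets.

If every vertex has finitely many ancestors, there are no funnels. By Theorem 4.1, every separation in such an ADG is valid. For chain graphs this is false.

**Theorem 4.2.** There is a chain graph $G$, with at most three vertices in each chain component and at most twelve ancestors of each vertex, such that $\mathcal P_{\rm AMP}(G;\mathbf X)\ne\mathcal P'_{\rm AMP}(G;\mathbf X)$ for some $\mathbf X$. In particular, the hypothesis on hinges in Theorem 4.1(iii) cannot be omitted.

## 5 CONCLUDING REMARKS

Theorem 4.1 identifies the role of finiteness in the AMP equivalence theorem. Under the hypothesis of part (iii), a separation can fail only when both of its sides reach into the infinite past, and in that case it does fail for some distribution.

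Two limitations should be noted. First, if hinges occur in infinitely many components, we do not decide the separations whose sides are both weakly remote but not both remote. Theorem 4.2 shows that some of these are invalid. Second, the counterexamples in Theorems 4.1(i) and 4.2 use deterministic relations and large state spaces. Narrower classes, such as nonsingular Gaussian processes, may satisfy more separations.

## APPENDIX: PROOFS

Within conditional independence statements, juxtaposition denotes union.

### A.1 Proof of Lemma 2.1

Suppose that $u,v\notin S$ are adjacent in $G[W]^{\mathrm a}$, with $u\in f_W(x)$ and $v\in f_W(y)$ as in Section 2. Then $x$ and $y$ are open, and $u,x,y,v$ is a walk in $H[W]$, possibly with repeated vertices.

Conversely, a path of $H[W]$ that starts in $A$ stays in $\mathrm{Co}(W)$. Each open $x\in\mathrm{Co}(W)$ has a representative $\rho(x)\in f_W(x)\setminus S$, since $S\subseteq W$. Take $\rho(x)=x$ when $x\notin S$. The representatives of the ends of an edge of $H[W]$ are equal or adjacent in $G[W]^{\mathrm a}$. So a path from $A$ to $B$ in $H[W]$ gives one in $G[W]^{\mathrm a}$ that avoids $S$. ∎

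### A.2 Proof of Theorem 4.1(ii)

Let $P$ be block-recursive. Suppose that $\sigma\subseteq\tau$ and $\mathrm{pa}(\sigma)\subseteq Z\subseteq\mathrm{nd}(\tau)$. By (a) and (b\*), the conditional laws of $X_\sigma$ given $X_{\mathrm{nd}(\tau)}$, given $X_{\mathrm{pa}_{\mathcal D}(\tau)}$, and given $X_Z$ coincide. Hence

$$\sigma\perp\!\!\!\perp \mathrm{nd}(\tau)\setminus Z\mid Z. \tag{4}$$

If moreover $\sigma=\alpha\cup\beta\cup\gamma$, where $\gamma$ separates $\alpha$ and $\beta$ in $G_\tau$, then (c) gives

$$\alpha\perp\!\!\!\perp\beta\mid\gamma Z. \tag{5}$$

For $U\subseteq W$, let $U^+$ consist of $U$ and all closed vertices that lie on a chordless undirected path with both ends in $U$. If $U$ is saturated, then

$$\mathrm{pa}(U^+)\subseteq U. \tag{6}$$

Indeed, such a closed vertex is either a hinge, and then belongs to $U$, or each of its parents is a parent of an end of the path.

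For a set $K$ of open vertices, let $\Phi(U,K)$ denote the statement

$$(U\cap K)\setminus S\ \perp\!\!\!\perp\ U\setminus(K\cup S)\ \mid\ U^+\cap S .$$

Part (i) of the next lemma adapts the component-by-component induction used for finite graphs.

**Lemma A.1.** Let $U\subseteq W$ be saturated, and let $K$ be a union of connected components of $H[U]$. Each of the following implies $\Phi(U,K)$:

(i) $\Phi(U\setminus\tau,K)$ holds for a chain component $\tau$ with $U\setminus\tau\subseteq\mathrm{nd}(\tau)$;

(ii) $\Phi(U_n,K)$ holds along a sequence $U_n\uparrow U$;

(iii) $\Phi(U,C)$ holds for every connected component $C\subseteq K$ of $H[U]$.

*Proof.* (i) The set $(U\setminus\tau)^+=U^+\setminus\tau$ is contained in $\mathrm{nd}(\tau)$. Partition it into $T$, its part in $S$; $K'$, its part in $K\setminus S$; and the remainder $M'$. The hypothesis reads $K'\perp\!\!\!\perp M'\mid T$.

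Partition $U^+\cap\tau$ into $\alpha$, its vertices in $K$; $\beta$, its other open vertices; and $\gamma$, its closed vertices. Then $\alpha,\beta\subseteq U$. By (6) and the definition of $H[U]$,

$$\mathrm{pa}(\alpha)\subseteq K'\cup T,\qquad \mathrm{pa}(\beta)\subseteq M'\cup T,\qquad\mathrm{pa}(\gamma)\subseteq T.$$

The vertices of any path from $\alpha$ to $\beta$ in $G_\tau$ include those of a chordless path with the same ends. These ends lie in different components of $H[U]$, so the chordless path contains a closed vertex, and that vertex belongs to $\gamma$. Thus $\gamma$ separates $\alpha$ and $\beta$ in $G_\tau$. By (4) and (5),

$$\gamma\perp\!\!\!\perp K'M'\mid T,\qquad \alpha\gamma\perp\!\!\!\perp M'\mid K'T,\qquad \beta\gamma\perp\!\!\!\perp K'\mid M'T,\qquad \alpha\perp\!\!\!\perp\beta\mid K'M'T\gamma .$$

Now apply (2) repeatedly. The first relation and the hypothesis give $K'\perp\!\!\!\perp M'\mid T\gamma$. The second then gives $K'\alpha\perp\!\!\!\perp M'\mid T\gamma$. The last two give $K'\alpha\perp\!\!\!\perp\beta\mid M'T\gamma$. Therefore

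$$K'\alpha\perp\!\!\!\perp M'\beta\mid T\gamma .$$

Moving $\alpha\cap S$ and $\beta\cap S$ into the conditioning set yields $\Phi(U,K)$.

(ii) Since $U_n^+\uparrow U^+$, this follows from (3).

(iii) By (2), the relations $C_1\perp\!\!\!\perp C_2M\mid T$ and $C_2\perp\!\!\!\perp C_1M\mid T$ imply $C_1C_2\perp\!\!\!\perp M\mid T$. So $\Phi$ holds for finite unions of components. Discard the remaining components of $K$ from the right-hand side and apply (3). ∎

Suppose now that $(A,B,S)$ is a separation but $A\perp\!\!\!\perp B\mid S$ fails. By symmetry it suffices to show that $A$ is weakly remote. We construct finite sets $L_j$ and connected components $C_j$ of $H[U_j]$, where $U_j:=\mathrm{An}^*(L_j)$, such that

$$A^*\supseteq C_0\supseteq C_1\supseteq\cdots\quad\text{and}\quad \Phi(U_j,C_j)\text{ fails for every } j.$$

By Lemma 2.1, $\Phi(W,A^*)$ fails. Every saturated set is an increasing union of sets $\mathrm{An}^*(L)$ with $L$ a finite subset of it. So Lemma A.1(ii) provides $L_0$, and Lemma A.1(iii) then provides $C_0$.

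Given $L_j$ and $C_j$, call a chain component *maximal* if it meets $L_j$ and is not strictly anterior to any vertex of $L_j$. There are finitely many maximal components. Each of them satisfies $U_j\setminus\tau\subseteq\mathrm{nd}(\tau)$, because $U_j\subseteq\mathrm{At}(L_j)$. Delete them from $U_j$ one at a time. The set remains saturated, and $C_j$ remains a union of components of its graph $H[\cdot]$. By Lemma A.1(i), $\Phi(U',C_j)$ fails for the resulting set $U'$.

Lemma A.1(ii) and (iii) now provide a finite $L_{j+1}\subseteq U'$ and a component $C_{j+1}\subseteq C_j$. Every vertex of $U'$ belongs to $\mathrm{An}^*(L_j)$ and is strictly anterior to a vertex of $L_j$.

Since $\Phi(U_j,C_j)$ fails, there is a vertex $k_j\in C_j\cap U_j$. In particular $L_j\neq\emptyset$, so $(L_j)$ is a weak funnel. Also $k_j\in A^*\cap\mathrm{At}(L_j)$ and $k_j,k_{j+1}\in C_j$. Hence $A$ is weakly remote. ∎

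### A.3 Proof of Theorem 4.1(i)

Parity distributions have long been used to prove completeness for finite graphs (cf. Geiger and Pearl (1990)). Here they are supplemented by counters that carry a parity in from the infinite past. All sums are modulo 2.

*Construction.* Call the connected components of $H[\emptyset]$ *pieces*. Each piece is a connected subset of one chain component. Attach a bit $\eta_\pi$ to each piece $\pi$, and write $\eta_v$ for the bit of the piece containing $v$. Each arrow $p\to x$ with $p\notin S$ has a *record* $\eta_p+\eta_x$, *located at* $x$. If $u$ and $v$ are connected in $H[L]$, then $\eta_u+\eta_v$ is a finite sum of records located in $\mathrm{An}(L)$.

If $(A,B,S)$ is not a separation, let $\Omega$ be the group of all assignments of the bits $\eta_\pi$. There are no counters in this case.

Otherwise $A$ and $B$ are remote, with sequences $(k_j)$ and $(l_j)$. The termwise union of two funnels is a funnel, so one funnel $(L_j)$ serves for both. Write $\eta_{k_j}+\eta_{k_{j+1}}+\eta_{l_j}+\eta_{l_{j+1}}$ as a finite sum of records located in $\mathrm{An}(L_j)$. Grouping these records gives

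$$\eta_{k_j}+\eta_{k_{j+1}}+\eta_{l_j}+\eta_{l_{j+1}}=\sum_{v\in L_j}d_j(v), \tag{7}$$

where $d_j(v)$ is a finite sum of records located in $\mathrm{An}(v)$.

For $w\in L_{j+1}$, choose $s_j(w)\in L_j$ having $w$ as a proper ancestor. For $v\in L_j$, introduce a further bit $c_j(v)$, a *counter located at* $v$. Let $\Omega$ be the group of all assignments $(\eta,c)$ such that, for all $j$ and all $v\in L_j$,

$$c_j(v)=d_j(v)+\sum_{w:\,s_j(w)=v}c_{j+1}(w), \tag{8}$$

$$\sum_{v\in L_j}c_j(v)=\eta_{k_j}+\eta_{l_j}. \tag{9}$$

In both cases $\Omega$ is a compact group, since each equation involves finitely many bits. Give it Haar probability measure. Let $X_x$ consist of all records and counters located in $\mathrm{An}(x)$, together with $\eta_x$ if $x\notin S$. Each $X_x$ can be coded in $\{0,1\}^{\mathbb N}$.

*The block-recursive property.* All data located at proper ancestors of $x$ appear in $X_{\mathrm{pa}(x)}$. By (8), the counters at $x$ are determined by these data and the records at $x$. Consequently:

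(†) If $x$ is closed, $X_x$ is a function of $X_{\mathrm{pa}(x)}$. If $x$ is open, then $X_x$ and $\eta_x$ determine each other given $X_{\mathrm{pa}(x)}$.

Fix a chain component $\tau$ and a piece $\pi\subseteq\tau$. We claim that some $\omega\in\Omega$ has $\eta_\pi=1$, all other bits $\eta$ zero, and all counters located in $\mathrm{nd}(\tau)$ zero. For this choice of $\eta$, all records located in $\mathrm{nd}(\tau)$ vanish.

Fix a level $n$ and start with $c_n\equiv0$. For each of $k_n,l_n$ that lies in $\pi$, add 1 to $c_n(v)$ for one $v\in L_n$ to which that vertex is anterior. Such a $v$ is not in $\mathrm{nd}(\tau)$, and (9) holds at level $n$. Define $c_{n-1},\dots,c_0$ by (8). By (7), equation (9) holds at all these levels. The counters in $\mathrm{nd}(\tau)$ vanish, because $\mathrm{nd}(\tau)$ is ancestral. Since $n$ is arbitrary and each level is finite, König's lemma gives $\omega$.

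Translation by $\omega$ preserves Haar measure, flips $\eta_\pi$, and fixes the other bits $\eta$ as well as $X_{\mathrm{nd}(\tau)}$. Hence the bits of the pieces of $\tau$ are independent, fair, and independent of $X_{\mathrm{nd}(\tau)}$.

By (†), for $\sigma\subseteq\tau$ the variable $X_\sigma$ is a function of these bits and $X_{\mathrm{pa}(\sigma)}$. This proves (a) and (b\*). Given $X_{\mathrm{pa}_{\mathcal D}(\tau)}$, the variable $X_\sigma$ is equivalent to the bits of the pieces that meet $\sigma$. If $\gamma$ separates $\alpha$ and $\beta$ in $G_\tau$, every piece meeting both $\alpha$ and $\beta$ also meets $\gamma$. This proves (c).

*Failure of independence.* If the triple is not a separation, choose $a\in A$ and $b\in B$ connected in $H[W]$. Otherwise choose $a\in A$ connected to $k_0$ and $b\in B$ connected to $l_0$, and use (9) with $j=0$. In either case $\eta_a+\eta_b$ is a finite sum of records and counters located in $W$. Each term appears in $X_x$ for some $x\in A\cup B\cup S$. Therefore

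$$Y:=\eta_a+y=\eta_b+y',$$

where $y$ is a sum of records and counters appearing in $X_A$, and $y'$ is a sum of those appearing in $X_{B\cup S}$.

The assignment with all $\eta_\pi=1$ and all counters zero belongs to $\Omega$, and all its records vanish. Translation by it flips $Y$ and fixes $X_S$. So $Y$ is a fair bit independent of $X_S$. As $Y$ is a function both of $X_A$ and of $X_{B\cup S}$, the relation $A\perp\!\!\!\perp B\mid S$ fails. ∎

### A.4 Proof of Theorem 4.1(iii)

Let $(L_j)$ and $(k_j)$ show that $A$ is weakly remote. The sets $\mathrm{At}(L_j)$ decrease. Let $N$ be their intersection, so that $\mathrm{At}(N)=N$, and put $M_j=L_j\setminus N$. The maximal components of $L_j$, as defined in A.2, do not meet $\mathrm{At}(L_{j+1})$. Hence $M_j\ne\emptyset$ and $\mathrm{At}(M_j)=\mathrm{At}(L_j)$.

Only finitely many components contain hinges. After dropping initial terms, we may therefore assume that every hinge in $\mathrm{At}(L_0)$ lies in $N$. Then

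$$\mathrm{An}^*(L_j)\setminus N\subseteq\mathrm{An}(M_j). \tag{10}$$

To see this, let $w\notin N$ be reached from $L_j$ by steps to parents and hinges. Since $w$ is anterior to every vertex on the way, none of these vertices lies in $N$. So the first vertex is in $M_j$, and no step goes to a hinge.

By (10), $M_i\subseteq\mathrm{An}(M_j)$ for $i\ge j$. Each $M_j$ is finite and disjoint from $N$, so we can choose $j_0<j_1<\cdots$ with $M_{j_n}\cap\mathrm{At}(L_{j_{n+1}})=\emptyset$. Then $(M_{j_n})$ is a funnel.

If $A^*$ contains a vertex $k\in N$, the constant sequence $k$ shows that $A$ is remote. Otherwise consider the path joining $k_j$ to $k_{j+1}$ in $H[\mathrm{An}^*(L_j)]$. It lies in $A^*$ and so avoids $N$. By (10), it is a path of $H[M_j]$. Thus $k_{j_n}$ and $k_{j_{n+1}}$ are connected in $H[M_{j_n}]$, and again $A$ is remote. The stated equivalence now follows from parts (i) and (ii). ∎

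### A.5 Proofs of the corollaries

*Corollary 4.1.* By König's lemma, a weak funnel yields an infinite sequence of components, each strictly anterior to the preceding one. This gives a ray in $\mathcal D$. So no set is weakly remote, and Theorem 4.1(i) and (ii) apply. ∎

*Corollary 4.2(i).* Given such a ray, delete an initial segment so that it avoids $S$. Take $L_j=\{r_j\}$, and let $k_j$ be either $r_j$ or the common anterior vertex.

Conversely, let $(L_j)$ and $(k_j)$ show that $A$ is remote, and put $N=\bigcap_j\mathrm{At}(L_j)$. Fix a directed path of positive length from each $w\in L_{j+1}$ to some $s_j(w)\in L_j$. Suppose that, for large $j$, there are nonempty sets $L'_j\subseteq L_j$ with $s_j(L'_{j+1})\subseteq L'_j$. Then König's lemma gives a ray composed of the fixed paths between these sets.

If some $k\in A^*$ lies in $N$, use $L'_j=\{v\in L_j\mid k\in\mathrm{At}(v)\}$. Then $k$ is anterior to every vertex of the ray.

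Otherwise use $L_j'=L_j\cap A^*$. For large $j$ we have $S\cap\mathrm{At}(L_j)\subseteq N$. A directed path from $A^*$ to $L_j$ avoids $N$, hence avoids $S$, and hence stays in $A^*$. So the $L'_j$ are mapped into one another, and the resulting ray lies in $A^*$.

It remains to check that these sets are nonempty. The $k_j$ cannot eventually stay in one chain component, since that component would lie in $N$. So for infinitely many $j$, the path from $k_j$ to $k_{j+1}$ contains an arrow. Its head is in $A^*\cap\mathrm{An}(L_j)$, which gives $L'_j\neq\emptyset$. Applying the maps $s_j$ gives $L'_j\neq\emptyset$ for all large $j$. ∎

*Corollary 4.2(ii).* Suppose that $r$ and $r'$ begin rays and $\mathrm{Co}(\mathrm{An}(r))\cap\mathrm{Co}(\mathrm{An}(r'))=\emptyset$. For the triple $(\{r\},\{r'\},\emptyset)$, no edge of $H[W]$ leaves either of these two sets. So the triple is a separation with two remote sides, and it is not valid.

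Conversely, suppose that a separation with finite $S$ is not valid. By Theorem 4.1(iii) and part (i), both $A^*\cap W$ and $B^*\cap W$ contain rays. Far enough along them there are vertices $r$ and $r'$ to which no vertex of $S$ is anterior. If these had ancestors in a common chain component, they would be connected in $H[W]$, contradicting Lemma 2.1. ∎

### A.6 Proof of Theorem 4.2

The construction is phrased as the agreement of a secret key by public discussion, in the sense of Maurer (1993). At each level, the previous key is used as a one-time pad, which prevents a hinge from disclosing the new key.

*The graph.* For each integer $t\le0$ there are ten vertices $a_t,m_t,b_t,f_t,g_t,p_t,q_t,r_t,u_t,v_t$. The only lines are $a_t-m_t-b_t$. The vertices $a_t,b_t,f_t,g_t$ have no parents, and the other parent sets are as follows.

| vertex | parents |
|---|---|
| $u_t$ | $f_t,\ a_{t-1},\ r_{t-1}$ |
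| $v_t$ | $g_t,\ b_{t-1},\ r_{t-1}$ |
| $m_t$ | $u_t,\ v_t$ |
| $p_t$ | $b_t,\ g_t$ |
| $q_t$ | $a_t,\ f_t,\ p_t$ |
| $r_t$ | $b_t,\ q_t$ |

Ordering each level as $f,g,u,v,\{a,m,b\},p,q,r$ shows that this is a chain graph. The largest ancestor sets are those of the $m_t$, with twelve elements. Hence there are no funnels.

Let $A$ consist of all $a_t,f_t$, let $B$ consist of all $b_t,g_t$, and let $S$ be the remaining vertices. Each $m_t$ is closed. In $H[W]$, the vertices $q_t,u_t$ are adjacent only to $A$, and $p_t,r_t,v_t$ only to $B$. So $(A,B,S)$ is a separation.

*The distribution.* Let $\Gamma=(\mathbb Z/2)^{\mathbb N}$, with its uniform measure and lexicographic order. Each level consists of countably many copies of the following experiment, and each vertex holds the sequence of its values in these copies. We suppress the indices of the level and the copy.

The *fresh* variables are $a=(a^1,a^2)\in\Gamma^2$, $f,g,D\in\Gamma$, and $J\in\{1,2\}$. They are uniform and independent, also across copies and levels. Obtain $b$ from $a$ by adding $D$ to coordinate $3-J$. Put $T=f+g$, and define $d\in\Gamma^2$ by

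$$d^J=D+T,\qquad d^{3-J}=D .$$

Given a mask $\kappa\in\Gamma$, specified below, set

$$u=f+\kappa,\qquad v=g+\kappa,\qquad m=(\{a,a+d\},\{b,b+d\}),\qquad p=b^1+b^2+g .$$

Let $\delta=p+a^1+a^2+f$, so that $\delta=D+T=d^J$. Finally set

$$q=(\delta,\{a^1,a^1+\delta\}),\qquad r=\big(q,\ \mathbf 1[\,b^1\in\{a^1,a^1+\delta\}\,]\big).$$

Almost surely $D,T,\delta\neq0$, and then the indicator in $r$ equals $\mathbf 1[J=1]$.

In each copy with $J=1$, define $\chi=\mathbf 1[a^1<a^1+\delta]$. List these bits in order and regard the sequence as an element $K_t\in\Gamma^{\mathbb N}$, using a fixed bijection between $\mathbb N$ and $\mathbb N^2$. The *key* $K_t$ is uniform and depends only on the fresh variables of level $t$. The coordinates of $K_{t-1}$ are the masks for level $t$.

Since $a^1=b^1$ when $J=1$, the key $K_t$ is almost surely a function of $(a_t,r_t)$, and also a function of $(b_t,r_t)$.

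*The block-recursive property.* Almost surely $u,v,p,q,r$ are functions of their parents. The variables $f$ and $g$ are fresh. The triple $(a,m,b)$ is a function of the fresh variables $(a,J,D)$ and of $T=u+v$, while $(a,b)$ does not involve $T$. This gives (a) and (b\*).

For (c) we must show that $a_t\perp\!\!\!\perp b_t\mid m_t,u_t,v_t$. Given $(u_t,v_t)$, the copies are independent. Within a copy, $a$, $J$, and $d$ are independent, and $d$ is uniform on $\{d^1+d^2=T\}$. The two maps

$$(a,J,d)\mapsto(a,3-J,d),\qquad(a,J,d)\mapsto(a+d,3-J,d)$$

preserve this law and fix $m$. They send $(a,b)$ to $(a,b+d)$ and $(a+d,b)$, respectively. So, given $m$, the pair $(a,b)$ is uniform on the product set $\{a,a+d\}\times\{b,b+d\}$. This proves (c).

*Secrecy of the keys.* Let $\Sigma_t=(u_t,v_t,m_t,p_t,q_t,r_t)$. Let $Z$ be a function of the fresh variables of levels before $t$, and suppose that $K_{t-1}$ is independent of $Z$. We claim that $K_t$ is independent of $(Z,\Sigma_t)$.

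The masks of level $t$, its fresh variables, and $Z$ are mutually independent. In one chosen copy, if $J=1$, make the substitution

$$(a,f,g,\kappa)\mapsto(a+d,\ f+T,\ g+T,\ \kappa+T),$$

and leave everything else unchanged. This fixes $J,D,T$. Given these, it is a translation of the uniform variable $(a,f,\kappa)$, so it preserves the joint law.

The substitution sends $b$ to $b+d$, and it fixes $u,v,m$. It fixes $p$ and $\delta$ because $d^1+d^2=T$. It fixes $q$ and $r$ because $d^1=\delta$. It flips $\chi$ in the chosen copy and in no other. Now $\Sigma_t$ determines which copies have $J=1$. Hence, given $(Z,\Sigma_t)$, the bits of $K_t$ are independent and fair. This proves the claim.

Apply the claim successively for $t=-n,\dots,0$, beginning with constant $Z$. It follows that $K_0$ is independent of $(\Sigma_{-n},\dots,\Sigma_0)$ for every $n$, and hence of $X_S$. But $K_0$ is nonconstant, and it is a function both of $X_{A\cup S}$ and of $X_{B\cup S}$. Therefore $A\perp\!\!\!\perp B\mid S$ fails, although neither $A$ nor $B$ is remote. ∎
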